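\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact local identification of sums of isotropic Gaussian signals via hexagonal sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frasca, Mason and Piccoli showed that a node of a hexagonal sensor network can compute the parameters of one Gaussian signal from nearby measurements. This paper extends their result to every sum of at most $k$ isotropic Gaussians, with unknown amplitudes, unknown centers and unknown, possibly different, widths. From the exact measurements taken within $4k-2$ hops, a node computes the number of sources and all their parameters. The procedure uses polynomially many operations on real numbers and one eigenvalue problem of size at most $k$, and it needs no separation or genericity assumption. The radius is optimal up to a factor $4$, because $k-1$ hops are not enough. For each fixed signal and sufficiently small noise, the estimation error is at most proportional to the noise. Under independent Gaussian noise of equal variances, a correction computed by average consensus attains the Cram\'er--Rao bound in the small-noise limit.
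\end{abstract}

\section{Introduction}
This paper deals with the identification of a static planar field by sensors placed at the vertices of a regular hexagonal tessellation. Frasca, Mason and Piccoli \cite{FMP} studied the case of one isotropic Gaussian, as a model of a fire or of a pollutant leak. Their basic result \cite[Proposition~3.1]{FMP} expresses the four parameters through the measurements of a node and of its three neighbors. It rests on the fact that the logarithm of the field is a quadratic polynomial, which fails as soon as there are two sources. We solve the problem for any number of sources. Since sources that become active at different times have different widths, we let each source have its own unknown width.

Three lines of work are close to ours. First, Prony and matrix pencil methods reconstruct a sum of translates of a \emph{single} Gaussian; see \cite{PPS,EKPR} in several variables and \cite{CL,KP} in one variable. They remove the common Gaussian factor and obtain an exponential sum. This reduction is not available when the widths differ.

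Second, different widths have been treated with other kinds of data. Chr\'etien and Tyagi \cite{CT} use samples from the tail of the Fourier transform, assume the widths to be known, and obtain an approximate reconstruction. Methods of moments \cite{KMV,HK,dD} use integrals of the field over the whole space, and the spectral method of \cite{HK} also needs linearly independent centers. Murray-Bruce and Dragotti \cite{MBD} estimate sources with different activation times from measurements spread over space and time.

Third, general theorems on analytic families \cite{Sontag,AGARD} imply that $8k+1$ generically placed sensors distinguish any two sums of $k$ isotropic Gaussians. These theorems do not apply to a prescribed lattice, and they provide no reconstruction procedure.

In contrast, we use one value of the field at each of $O(k^2)$ prescribed nodes, and we reconstruct every signal of the class exactly. We are not aware of an earlier algebraic method of polynomial size that recovers arbitrary sums of Gaussians with different unknown widths from point values in the plane.

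\subsection{Problem statement}
Fix $k\ge1$. Let $\F_k$ be the set of functions
\begin{equation}\label{eq:F}
F(p)=\sum_{j=1}^{\kappa}A_j\exp\Big(-\frac{|p-m_j|^2}{w_j}\Big),\qquad p\in\R^2,\quad 1\le\kappa\le k,
\end{equation}
where $A_j\in\R\setminus\{0\}$, $m_j\in\R^2$, $w_j>0$, and the pairs $(m_j,w_j)$ are distinct. Two sources may share their center or their width, and may be arbitrarily close. We mostly use the equivalent form
\begin{equation}\label{eq:F2}
F=\sum_{j=1}^\kappa c_jg_j,\qquad g_j(p)=\exp\big(-a_j|p|^2+\ip{b_j}{p}\big),
\end{equation}
where the pairs $(a_j,b_j)$ are distinct and
\begin{equation}\label{eq:change}
w_j=\frac1{a_j},\qquad m_j=\frac{b_j}{2a_j},\qquad A_j=c_j\exp\frac{|b_j|^2}{4a_j}.
\end{equation}
Each sensor measures $F$ at its position and exchanges messages with its neighbors. After $r$ rounds of communication, a node knows the measurements taken within $r$ hops. The nodes know $k$, but not $\kappa$. We ask how large $r$ must be for a node to find $\kappa$ and the $4\kappa$ parameters, and how the node can compute them.

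\subsection{Statement of contributions and outline}
In Section~\ref{sec:network} we show that $k-1$ hops are not enough, and that $O(k\log 2k)$ explicit sensors within $4k-2$ hops determine the signal. Section~\ref{sec:estimation} contains the main result, Theorem~\ref{thm:main}: a procedure of polynomial size that computes the parameters from all the exact measurements within $4k-2$ hops. It is based on the identity
\begin{equation}\label{eq:maxwell}
g_j(p+q)=g_j(p)g_j(q)\qquad\text{whenever }\ip{p}{q}=0,
\end{equation}
familiar from the Herschel--Maxwell derivation of the normal law. This identity does not involve the width, and the tessellation contains many pairs of orthogonal directions. We use three of these pairs to extend the data to the whole tessellation, and two more to separate the sources. We then study the effect of small errors on a fixed signal. In Section~\ref{sec:fusion} we combine the local estimate with standard tools to obtain an estimate that is efficient for small Gaussian noise. Section~\ref{sec:outro} lists open problems.

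\section{Network design: which sensors are needed}\label{sec:network}
The class $\F_k$ is invariant under similarities. Hence we take edges of length $1$, and we place the computing node at the origin, with neighbors
\[
d_1=(0,1),\qquad d_2=\big(-\tfrac{\sqrt3}2,-\tfrac12\big),\qquad d_3=\big(\tfrac{\sqrt3}2,-\tfrac12\big).
\]
The \emph{nodes} of the infinite tessellation are the points $n_1d_1+n_2d_2+n_3d_3$ with integer coefficients whose sum $\chi$ is $0$ or $1$. A hop changes one coefficient by $\pm1$, and the hop distance from the origin is $|n_1|+|n_2|+|n_3|$. Putting $i=n_3-n_2$ and $n=n_1$, we label the nodes by $(i,n)\in\Z^2$:
\[
p(i,n)=\Big(\frac{\sqrt3}{2}\,i,\ \frac{3n-\chi}{2}\Big),\qquad \chi\in\{0,1\},\quad \chi\equiv i+n \pmod 2 .
\]
Since $|n_2|+|n_3|=\max\{|i|,|n-\chi|\}$, the hop distance of $p(i,n)$ is
\begin{equation}\label{eq:hop}
\max\{|i|+|n|,\ |2n-\chi|\}.
\end{equation}
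Let $B_r$ be the set of nodes within $r$ hops. The tessellation and the sets $B_r$ are invariant under rotation by $120^\circ$. We assume that there is a sensor at every node of $B_{4k-2}$. The other nodes need not carry sensors.

We use two bounds on numbers of zeros. The first is classical \cite[Part~V, Problem~75]{PS}, and we call it \emph{Descartes' rule}. If the $\beta_j$ are distinct real numbers and the $q_j$ are nonzero real polynomials, then $\sum_j q_j(t)e^{\beta_jt}$ has at most $\sum_j(1+\deg q_j)-1$ real zeros, counted with multiplicity. The second is the following.

\begin{lemma}\label{lem:zeros}
Let $(\alpha_j,\beta_j)$, $1\le j\le\nu$, be distinct pairs of real numbers with $\alpha_j>0$. Let $q_1,\dots,q_\nu$ be real polynomials, not all zero, and let $f(t)=\sum_j q_j(t)\exp(-\alpha_jt^2+\beta_jt)$.
\begin{enumerate}
\item[(i)] If the $q_j$ are constant, then $f$ has at most $2\nu-2$ distinct real zeros.
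\item[(ii)] If $\deg q_j\le2$ for all $j$, then $f$ has at most $4\nu-2$ distinct real zeros.
\end{enumerate}
\end{lemma}

For distinct $\alpha_j$, part (i) is due to Kalai, Moitra and Valiant \cite{KMV}. The limiting argument behind (ii) is used for sign changes in \cite{Sep}. We need equal widths and zeros without sign change as well, so a proof is given in the Appendix.

We say that a set $S\subset\R^2$ is \emph{identifying} if two sums of the form \eqref{eq:F} that agree on $S$ always have the same terms.

\begin{proposition}\label{prop:design}
\begin{enumerate}
\item[(i)] A set contained in $2k-1$ parallel lines is not identifying, even if the amplitudes are positive and all widths equal a known value. In particular, $B_{k-1}$ is not identifying.
\item[(ii)] Take $2k$ distinct parallel lines, and any $2\lfloor 2k/q\rfloor-1$ points on the $q$-th line, $1\le q\le 2k$. These points form an identifying set of size at most $4k\log(2k)+2k$. Such a set exists inside $B_{4k-2}$.
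\end{enumerate}
\end{proposition}

\begin{proof}
Write $p=(x,y)$. After a rotation, the lines are $x=x_q$.

(i) For any $a>0$, the function
\[
e^{-a|p|^2}\prod_{q=1}^{2k-1}(e^x-e^{x_q})=\sum_{j=0}^{2k-1}\gamma_j\exp(-a|p|^2+jx)
\]
vanishes on the lines. The coefficients $\gamma_j$ are nonzero and alternate in sign. Hence this function is the difference of two different sums of $k$ positive Gaussians of width $1/a$. By \eqref{eq:hop}, the set $B_{k-1}$ lies on the $2k-1$ vertical lines with $|i|\le k-1$.

(ii) Suppose that a combination of at most $2k$ distinct functions $g_j$, with nonzero coefficients, vanishes at all the points. Group its terms according to the factor $\exp(-a_jy^2+b_{j2}y)$, and let $\nu\ge1$ be the number of groups. The coefficient of such a factor is $e^{-a_jx^2}$ times an exponential sum in $x$. This sum has distinct exponents, one for each member of the group.

Let $q_0=\lfloor 2k/\nu\rfloor$. For $q\le q_0$ the $q$-th line carries at least $2\nu-1$ points, so by Lemma~\ref{lem:zeros}(i) all these exponential sums vanish at $x_q$. The smallest group has at most $q_0$ members, and this contradicts Descartes' rule.

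The size bound follows from $\sum_{q\le 2k}1/q\le1+\log(2k)$. Finally, \eqref{eq:hop} gives
\begin{equation}\label{eq:oddcolumns}
p(i,n)\in B_{4k-2}\qquad\text{if $i$ is odd and }|i|,|n|\le 2k-1,
\end{equation}
because $\chi=0$ when $i$ is odd and $n=-(2k-1)$. Thus $B_{4k-2}$ contains $4k-1$ nodes on each of $2k$ vertical lines.
\end{proof}

For $k=1$ the set in (ii) has four sensors, as in \cite{FMP}. Its shape is borrowed from the hyperbolic crosses used for exponential sums \cite{Sauer,DKP}. The proposition gives uniqueness only. To compute the parameters we use more of the measurements in $B_{4k-2}$.

\section{Estimation}\label{sec:estimation}
In this section we prove the main result.

\begin{theorem}\label{thm:main}
There is a deterministic procedure which, given $k$ and the exact values on $B_{4k-2}$ of any $F\in\F_k$, returns $\kappa$ and all the triples $(A_j,m_j,w_j)$. It consists of
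\begin{enumerate}
\item $O(k^{11})$ arithmetic operations and zero tests on real numbers;
\item the diagonalization of one $\kappa\times\kappa$ matrix with distinct positive eigenvalues;
\item $O(k)$ evaluations of logarithms and exponentials.
\end{enumerate}
No procedure can return these parameters for every $F\in\F_k$ from the values on $B_{k-1}$.
\end{theorem}

When $k=1$, the formulas of \cite{FMP} apply directly and one hop suffices. In general we apply the same formulas to each source, after the sources have been separated.

We use the following notation. Given orthogonal nonzero vectors $e_1,e_2$, let $u(x)$ and $v(y)$ be the column vectors with entries
\[
u_j(x)=g_j(xe_1),\qquad v_j(y)=g_j(ye_2),
\]
and let $C=\diag(c_1,\dots,c_\kappa)$. By \eqref{eq:maxwell},
\begin{equation}\label{eq:K}
K(x,y):=F(xe_1+ye_2)=u(x)^TC\,v(y).
\end{equation}
For finite sets $X,Y\subset\R$, we write $K(X,Y)$ for the matrix of values on $X\times Y$. Similarly, $K(x,Y)$ is a row vector and $K(X,y)$ is a column vector.

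\subsection{Extending the measurements}
The first step computes $F$ at nodes where it was not measured. It uses the skeleton formula for matrices of low rank, see \cite{GTZ}. Lemma~\ref{lem:zeros} shows that a block of size $2k-1$ always contains a valid skeleton.

\begin{lemma}\label{lem:skeleton}
Let $X,Y\subset\R$ be finite sets with at least $2k-1$ elements each. Let $M=K(X_0,Y_0)$ be an invertible submatrix of $K(X,Y)$ of maximal size. Then
\begin{equation}\label{eq:skeleton}
K(x,y)=K(x,Y_0)\,M^{-1}K(X_0,y)\qquad\text{for all }x,y\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Let $E(x,y)$ be the difference of the two sides. It vanishes on $X\times Y$, because $M$ and $K(X,Y)$ have the same rank. For $y\in Y$, the function $E(\cdot,y)$ is a combination of $u_1,\dots,u_\kappa$ with at least $2k-1$ zeros. After merging equal $u_j$, Lemma~\ref{lem:zeros}(i) shows that it vanishes identically. Hence, for every $x\in\R$, the function $E(x,\cdot)$ vanishes on $Y$. It is a combination of $v_1,\dots,v_\kappa$, so it too vanishes identically.
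\end{proof}

With a single pair $e_1,e_2$, formula \eqref{eq:skeleton} never leads outside a rectangle that contains the data. By alternating among three pairs, it reaches every node.

\begin{proposition}\label{prop:extend}
Let $F\in\F_k$ be given on $B_{4k-2}$, and let $R\ge1$. After $O(k^3R)$ arithmetic operations and zero tests, the value of $F$ at any node $p$ with $|p|\le R$ can be computed with $O(k^2)$ further operations.
\end{proposition}

\begin{proof}
Call \emph{row} a horizontal line through a node, and \emph{column} a vertical line through a node. The \emph{central nodes} of a row are its nodes $p(i,n)$ with $|i|\le2k-1$. The central nodes of a column are its nodes with $|n|\le k-1$. We transport these notions by the rotations through $\pm120^\circ$. Thus every line through a node, in a direction that is a multiple of $30^\circ$, is a row or a column. It has $2k-1$ or $2k$ central nodes.

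\emph{Step 1. If a node $p$ lies on a row and on a column perpendicular to it, then $F(p)$ can be computed from the data and the values at the central nodes of these two lines.}

By symmetry, assume that the row is horizontal and $p=p(i,n)$. Let $e_1,e_2$ be the standard basis. Let $X$ be the set of abscissas of the central nodes of the row, and $Y$ the set of ordinates of the central nodes of the column. Then
\[
X\times Y=\{p(i',n'):\ i'\equiv i\ (\mathrm{mod}\ 2),\ |i'|\le 2k-1,\ |n'|\le k-1\}.
\]
By \eqref{eq:hop} this set lies in $B_{3k-2}$, so $K(X,Y)$ is measured. Formula \eqref{eq:skeleton} now gives $F(p)$. Only six matrices $K(X,Y)$ occur, for three rotations and two parities of $i$. Their skeletons and the inverses $M^{-1}$ are found once by Gaussian elimination, in $O(k^3)$ operations. Each use of \eqref{eq:skeleton} then costs $O(k^2)$.

\emph{Step 2. Let $L$ be a row or a column at distance $\delta$ from the origin. Either all its central nodes lie in $B_{4k-2}$, or each of them is at distance $z<\delta/\sqrt3$ from the point of $L$ nearest to the origin.}

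For a vertical column, $\delta=\sqrt3|i|/2$ and $z\le(3k-2)/2$. If $|i|\le3k-1$, the central nodes lie in $B_{4k-2}$ by \eqref{eq:hop}. Otherwise $z<|i|/2=\delta/\sqrt3$.

For a horizontal row, $\delta=|3n-\chi|/2$ and $z\le\sqrt3(2k-1)/2$. If $|3n-\chi|>3(2k-1)$, then $z<\delta/\sqrt3$. Otherwise $|n|\le2k-1$, and $\chi=0$ in the case $n=-(2k-1)$. Then $|2n-\chi|\le4k-2$, and the central nodes lie in $B_{4k-2}$ by \eqref{eq:hop}.

\emph{Step 3. Induction on $\delta$.}

There are $O(R)$ rows and columns within distance $R$ of the origin. We process them by increasing $\delta$, and compute $F$ at their central nodes. In the first case of Step~2 there is nothing to compute.

In the second case, let $p$ be a central node of $L$. Choose orthonormal coordinates, with the second axis parallel to $L$, in which $p=(\delta,z)$ and $0\le z<\delta/\sqrt3$. Consider the lines through $p$ with normal vectors $(\sqrt3/2,-1/2)$ and $(1/2,\sqrt3/2)$. They are perpendicular, and they make angles of $30^\circ$ and $60^\circ$ with $L$. Hence one is a row and the other is a column. Their distances from the origin are
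\[
\frac{\sqrt3\,\delta-z}{2}<\delta\qquad\text{and}\qquad\frac{\delta+\sqrt3\,z}{2}<\delta .
\]
Both have already been processed, and Step~1 gives $F(p)$.

Altogether we apply Step~1 to $O(kR)$ central nodes. If $p$ is any node with $|p|\le R$, the horizontal and vertical lines through $p$ have been processed, and one more application gives $F(p)$.
\end{proof}

\subsection{Separating the sources}
We may now use the values of $F$ at every node, and in particular on the lattice $\Lambda=\sqrt3\,\Z\times3\Z$ of the nodes $p(i,n)$ with $i$ and $n$ even. For an integer $s$, put
\begin{equation}\label{eq:frame}
e_1=(\sqrt3\,s,\ 3),\qquad e_2=(-3\sqrt3,\ 3s).
\end{equation}
These vectors lie in $\Lambda$, they are orthogonal, and $|e_2|^2=3|e_1|^2$. Thus $K(x,y)$ is available for all integers $x,y$. Let $X=\{0,1,\dots,2k-2\}$.

\begin{lemma}\label{lem:frame}
The largest rank of $K(X,X)$, over $s\in\{0,\dots,k(k-1)\}$, equals $\kappa$. For any $s$ attaining it, the functions $u_1,\dots,u_\kappa$ are distinct, and so are $v_1,\dots,v_\kappa$.
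\end{lemma}

\begin{proof}
By \eqref{eq:K} the rank is at most $\kappa$, and it is smaller if two of the $u_j$ or two of the $v_j$ coincide. If there is no coincidence, Lemma~\ref{lem:zeros}(i) shows that both families are linearly independent on $X$, so the rank is $\kappa$.

For $i\ne j$, the equality $u_i=u_j$ means that $a_i=a_j$ and $\ip{b_i-b_j}{e_1}=0$. In that case $b_i\ne b_j$, so the equality holds for at most one $s$. The same is true for $v_i=v_j$. Hence at most $\kappa(\kappa-1)$ values of $s$ produce a coincidence.
\end{proof}

Fix the first $s$ of maximal rank, and an invertible $\kappa\times\kappa$ submatrix $M=K(X_0,Y_0)$ of $K(X,X)$. For a positive integer $t$, consider the following linear system in an unknown matrix $T\in\R^{\kappa\times\kappa}$:
\begin{equation}\label{eq:system}
K(t\tau,Y_0)\;T\,M^{-1}K(X_0,\tau)=K(t\tau-3,\ \tau+t),\qquad\tau=0,\dots,2\kappa^2-2 .
\end{equation}
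All its coefficients are available. Call $t$ \emph{admissible} if \eqref{eq:system} has exactly one solution $T$, and $I,T,\dots,T^{\kappa-1}$ are linearly independent. Both conditions are checked by Gaussian elimination.

The matrix $T$ plays the role of the shift matrix in the matrix pencil method \cite{HS}. Here the shift is perpendicular to the line along which we sample. This is why it multiplies each source by a constant, whatever its width.

\begin{proposition}\label{prop:pencil}
Some $t\in\{1,\dots,\kappa^4\}$ is admissible. For any admissible $t$, the solution $T$ has $\kappa$ distinct positive eigenvalues. Its spectral projectors $\Pi_1,\dots,\Pi_\kappa$, suitably ordered, satisfy
\begin{equation}\label{eq:source}
K(x,Y_0)\,\Pi_j\,M^{-1}K(X_0,y)=c_j\,g_j(xe_1+ye_2)\qquad\text{for all }x,y\in\R .
\end{equation}
\end{proposition}

\begin{proof}
Let $U$ have columns $u(x)$, $x\in X_0$, and let $V$ have columns $v(y)$, $y\in Y_0$. Then $M=U^TCV$, so $U$ and $V$ are invertible. Moreover $K(x,Y_0)=u(x)^TCV$ and $M^{-1}K(X_0,y)=V^{-1}v(y)$. Hence, for every matrix $T$,
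\begin{equation}\label{eq:conj}
K(x,Y_0)\,T\,M^{-1}K(X_0,y)=u(x)^TC\,(VTV^{-1})\,v(y).
\end{equation}

Put $h=te_1+e_2$ and $h'=-3e_1+te_2$. These vectors are orthogonal, because $|e_2|^2=3|e_1|^2$. Define
\[
\lambda_j=g_j(h')>0,\qquad\psi_{ij}(\tau)=u_i(t\tau)\,v_j(\tau).
\]
Two applications of \eqref{eq:maxwell} give
\[
K(t\tau-3,\tau+t)=F(\tau h+h')=\sum_jc_j\lambda_j\,g_j(\tau h)=\sum_jc_j\lambda_j\psi_{jj}(\tau).
\]
Therefore \eqref{eq:system} reads
\begin{equation}\label{eq:system2}
\sum_{i,j}c_i\,(VTV^{-1})_{ij}\,\psi_{ij}(\tau)=\sum_jc_j\lambda_j\psi_{jj}(\tau),\qquad\tau=0,\dots,2\kappa^2-2 .
\end{equation}
For every $t$, one solution is
\[
T=V^{-1}\diag(\lambda_1,\dots,\lambda_\kappa)V.
\]
If $t$ is admissible, this is the only solution. Its minimal polynomial then has degree $\kappa$, so the $\lambda_j$ are distinct. The only nonzero entry of $V\Pi_jV^{-1}$ is a $1$ in position $(j,j)$, and \eqref{eq:conj} gives \eqref{eq:source}.

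It remains to find an admissible $t$. We have
\[
\psi_{ij}(\tau)=\exp\Big(-(a_it^2+3a_j)|e_1|^2\tau^2+\big(t\ip{b_i}{e_1}+\ip{b_j}{e_2}\big)\tau\Big).
\]
If these $\kappa^2$ functions are distinct, they are linearly independent on any $2\kappa^2-1$ points by Lemma~\ref{lem:zeros}(i). Then \eqref{eq:system2} has only one solution. So $t$ is admissible whenever the $\psi_{ij}$ are distinct and the $\lambda_j$ are distinct.

The equality $\psi_{ij}=\psi_{i'j'}$ means that
\[
(a_i-a_{i'})t^2+3(a_j-a_{j'})=0,\qquad t\ip{b_i-b_{i'}}{e_1}+\ip{b_j-b_{j'}}{e_2}=0 .
\]
If this holds for two positive values of $t$, all four coefficients vanish. Then $u_i=u_{i'}$ and $v_j=v_{j'}$, so $(i,j)=(i',j')$ by Lemma~\ref{lem:frame}.

For $i\ne j$, the equality $\lambda_i=\lambda_j$ means that
\[
-3(t^2+3)|e_1|^2(a_i-a_j)+\ip{b_i-b_j}{te_2-3e_1}=0 .
\]
The left side is a nonzero polynomial in $t$, because $(a_i,b_i)\ne(a_j,b_j)$ and $e_1,e_2$ is a basis. It has at most two roots. The number of positive $t$ that are not admissible is therefore at most
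\[
\binom{\kappa^2}{2}+2\binom{\kappa}{2}<\kappa^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The procedure has four steps. Every value of $F$ that it needs is supplied by Proposition~\ref{prop:extend}.
\begin{enumerate}
\item[1)] Find $\kappa$, $s$ and $M$ by Lemma~\ref{lem:frame}.
\item[2)] Find the first admissible $t$ and the solution $T$ of \eqref{eq:system}.
\item[3)] Diagonalize $T$. Using \eqref{eq:source}, evaluate each source $F_j=c_jg_j$ at the origin and at
\[
p_1=2e_1,\qquad p_2=-e_1+e_2,\qquad p_3=-e_1-e_2 .
\]
\item[4)] With $\ell=2|e_1|$ and $\gamma_{jq}=\log\big(F_j(p_q)/F_j(0)\big)$, put
\begin{equation}\label{eq:final}
c_j=F_j(0),\qquad a_j=-\frac1{3\ell^2}\sum_{q=1}^3\gamma_{jq},\qquad b_j=\frac{2}{3\ell^2}\sum_{q=1}^3\gamma_{jq}\,p_q ,
\end{equation}
and apply \eqref{eq:change}.
\end{enumerate}
The vectors $p_q$ have length $\ell$ and sum zero, so $\sum_qp_qp_q^T=\frac32\ell^2I$. Since $\gamma_{jq}=-a_j\ell^2+\ip{b_j}{p_q}$, the formulas \eqref{eq:final} are correct. They are those of \cite[Proposition~3.1]{FMP}, written for edge length $\ell$.

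We now count operations. We have $|e_1|=O(k^2)$, and all arguments of $K$ are $O(k^6)$. Hence $R=O(k^8)$ suffices in Proposition~\ref{prop:extend}, at a cost of $O(k^{11})$. The four steps use $O(k^7)$ values of $F$, at a further cost of $O(k^9)$. Their linear algebra is dominated by at most $k^4$ systems with $O(k^2)$ equations and unknowns, which cost $O(k^{10})$ in total.

The last assertion of the theorem is Proposition~\ref{prop:design}(i).
\end{proof}

\begin{remark}[Typical cost]
The exponent $11$ comes from the search over $s$ and $t$. Outside a proper algebraic set of parameters $(a_j,b_j)$, the procedure selects $s=0$ and $t=1$. If the lines in Proposition~\ref{prop:extend} are processed only as far as needed, then $R=O(k^3)$ and the total cost is $O(k^6)$.
\end{remark}

\subsection{Estimation errors}
Let the sensor at $p$ now report $\mu_p=F(p)+\Delta_p$, and write $\|\Delta\|=\max_p|\Delta_p|$. Suppose that a bound $\varepsilon\ge\|\Delta\|$ is known. We change the procedure in one respect: each zero test declares a number to be zero when its absolute value is at most $\sqrt\varepsilon$. Let $\theta\in\R^{4\kappa}$ be the vector of the parameters $(a_j,b_j,c_j)$.

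\begin{proposition}\label{prop:noise}
For every $F\in\F_k$ there are $\varepsilon_0>0$ and $L_0$ with the following property. If $\|\Delta\|\le\varepsilon\le\varepsilon_0$, the modified procedure returns the correct $\kappa$ and an estimate $\theta^0$ such that, up to the order of the sources,
\[
|\theta^0-\theta|\le L_0\|\Delta\|.
\]
\end{proposition}

\begin{proof}
Consider the run of the original procedure on exact data, up to the computation of $T$, and fix the outcomes of its finitely many tests. Each number computed along this run is a rational function of the measurements, and no division by zero occurs at the exact data. Hence, for small $\Delta$, each such number changes by $O(\|\Delta\|)$.

A tested number whose exact value is zero thus has size $O(\varepsilon)$, which is below $\sqrt\varepsilon$ for small $\varepsilon$. A tested number whose exact value is nonzero stays above $\sqrt\varepsilon$ in absolute value. By induction on the tests, the modified procedure makes the same decisions as the exact run. It finds the same $\kappa$, and it computes $T$, $M$ and the required values of $K$ with error $O(\|\Delta\|)$.

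The eigenvalues of $T$ are real and simple. So the spectral projectors of nearby real matrices are real, and they depend smoothly on the matrix. Finally, \eqref{eq:final} is smooth near the exact values, because $F_j(0)\ne0$ and $F_j(p_q)/F_j(0)>0$.
\end{proof}

\begin{remark}
The constants $\varepsilon_0$ and $L_0$ depend on $F$. Such a dependence cannot be avoided, since a very weak source, or two very close sources, cannot be detected at a fixed noise level. We do not claim that the constants of our procedure are the best possible. The correction in the next section removes $L_0$ from the first-order error.
\end{remark}

\section{Fusion by consensus}\label{sec:fusion}
Let the sensors form a finite connected network $\V\supset B_{4k-2}$. Write $F(p;\theta)$ for the function \eqref{eq:F2}. Let $D$ be the matrix with rows $\nabla_\theta F(p;\theta)^T$, $p\in\V$, evaluated at the true parameters. For independent $\mathcal N(0,\sigma^2)$ errors, the Fisher information of the whole network is $\sigma^{-2}D^TD$. We first show that it is never singular.

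\begin{lemma}\label{lem:rank}
For every $F\in\F_k$, the matrix $D$ has rank $4\kappa$.
\end{lemma}

\begin{proof}
A vector in the kernel of $D$ gives a function
\[
G(p)=\sum_jq_j(p)g_j(p),\qquad q_j(p)=\alpha_j|p|^2+\ip{\beta_j}{p}+\gamma_j,
\]
that vanishes on $B_{4k-2}$. Since $c_j\ne0$, it suffices to show that all $q_j$ are zero.

Write $p=(x,y)$, and group the indices according to the factor $\exp(-a_jy^2+b_{j2}y)$. By \eqref{eq:oddcolumns}, $G$ has $4k-1$ zeros on each of $2k$ vertical lines. Lemma~\ref{lem:zeros}(ii) then gives, for each group $J$,
\[
\sum_{j\in J}q_j(x,y)\,e^{b_{j1}x}=0\qquad\text{for $2k$ values of $x$ and all }y\in\R .
\]
The exponents $b_{j1}$, $j\in J$, are distinct. Descartes' rule, applied to the coefficient of $y^2$, gives $\alpha_j=0$ for $j\in J$. The $q_j$ are therefore affine. For fixed $y$, the sum has at most $2|J|-1<2k$ zeros in $x$, unless all $q_j(\cdot,y)$ vanish. Hence $q_j=0$.
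\end{proof}

The fusion algorithm combines two standard tools: the one-step correction of a preliminary estimate \cite[Section~5.7]{vdV}, and the computation of least squares by average consensus \cite{XBL}. The node at the origin computes $\theta^0$, which is relayed to all sensors. Each sensor $p$ computes $\zeta_p=\nabla_\theta F(p;\theta^0)$ and sets
\[
H_p(0)=\zeta_p\zeta_p^T,\qquad z_p(0)=\zeta_p\big(\mu_p-F(p;\theta^0)\big).
\]
Let $P$ be a doubly stochastic matrix whose entry $P_{pq}$ is positive exactly when $p=q$ or $p$ and $q$ are neighbors. At times $t=0,1,\dots$ the sensors update
\[
H_p(t+1)=\sum_qP_{pq}H_q(t),\qquad z_p(t+1)=\sum_qP_{pq}z_q(t).
\]
Whenever $H_p(t)$ is invertible, sensor $p$ forms the estimate $\theta_p(t)=\theta^0+H_p(t)^{-1}z_p(t)$.

\begin{proposition}[Convergence and efficiency]
Fix $F\in\F_k$ and $\V$. If $\|\Delta\|\le\varepsilon$ and $\varepsilon$ is small enough, all the estimates $\theta_p(t)$ converge to a common limit $\theta^*$. Up to the order of the sources,
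\begin{equation}\label{eq:onestep}
\theta^*=\theta+(D^TD)^{-1}D^T\Delta+O(\|\Delta\|^2).
\end{equation}
If the $\Delta_p$ are independent $\mathcal N(0,\sigma^2)$ variables and the procedure is run with $\varepsilon=\sqrt\sigma$, then $(\theta^*-\theta)/\sigma$ converges in distribution to $\mathcal N\big(0,(D^TD)^{-1}\big)$ as $\sigma\to0$.
\end{proposition}

\begin{proof}
Let $D_0$ be the matrix with rows $\zeta_p^T$, and let $\rho$ be the vector of the residuals $\mu_p-F(p;\theta^0)$. Proposition~\ref{prop:noise} and Taylor's formula give
\[
D_0=D+O(\|\Delta\|),\qquad\rho=\Delta+D_0(\theta-\theta^0)+O(\|\Delta\|^2).
\]
By Lemma~\ref{lem:rank}, the matrix $D_0^TD_0$ has a bounded inverse for small $\varepsilon$. The matrix $P$ is primitive and doubly stochastic, so $H_p(t)\to D_0^TD_0/|\V|$ and $z_p(t)\to D_0^T\rho/|\V|$ for every $p$. Hence
\[
\theta_p(t)\to\theta^*=\theta^0+(D_0^TD_0)^{-1}D_0^T\rho ,
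\]
and the two expansions above give \eqref{eq:onestep}.

In the Gaussian case, $\|\Delta\|\le\sqrt\sigma$ with probability tending to one, and $\theta^*$ may be defined arbitrarily on the complementary event. Moreover $\|\Delta\|^2/\sigma\to0$ in probability. The limit law now follows from \eqref{eq:onestep}.
\end{proof}

Thus the limiting covariance is that of the Cram\'er--Rao bound for the whole network. The same holds for the parameters $(A_j,m_j,w_j)$, because \eqref{eq:change} is a diffeomorphism.

\section{Conclusion and open problems}\label{sec:outro}
We have shown that the local identification of \cite{FMP} extends from one isotropic Gaussian to any sum of at most $k$ of them, with individual unknown widths. With exact data, the communication radius needed is of order $k$, and the computation reduces to linear algebra of polynomial size. Several questions remain open.

\begin{enumerate}
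\item The smallest identifying radius lies between $k$ and $4k-2$. We do not know its value for $k\ge2$.
\item Proposition~\ref{prop:design} determines the signal from $O(k\log 2k)$ sensors, while the procedure reads a number of order $k^2$. It would be useful to have a procedure of polynomial size for the smaller set.
\item Our operation count refers to exact real arithmetic, and our error analysis to a fixed signal and small noise. The extension step divides by minors that may be small. A practical implementation would need explicit bounds on $\varepsilon_0$ in terms of the amplitudes, the separation of the sources and the edge length.
\item Isotropy is essential for \eqref{eq:maxwell}. Sources with different unknown covariance matrices require another idea.
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:zeros}}
The function $f$ is not identically zero. Indeed, among its nonzero terms, the one with the lexicographically largest $(-\alpha_j,\beta_j)$ dominates as $t\to+\infty$.

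Let $\varphi_v$ be the centered normal density of variance $v$, and let $S(g)$ be the number of strict sign changes of a function $g$ on $\R$. We use two facts. First, a bound $S(g)\le N$ passes to pointwise limits, since any finite number of sign changes is witnessed by finitely many strict inequalities. Second, $S(\varphi_v*g)\le S(g)$ for every bounded, piecewise continuous $g$. This is the variation diminishing property of the Gaussian kernel \cite[Chapter~5]{Karlin}.

\emph{Sign changes in case (i).} We follow the heat flow argument of \cite{KMV}. Write
\[
f(t)=\sum_{j\le\nu}\gamma_j\varphi_{v_j}(t-\xi_j).
\]
We prove $S(f)\le2\nu-2$ by induction on $\nu$, the case $\nu=1$ being clear. By passing to a limit, we may assume that $v_1>\dots>v_\nu$. The function $g(t)=\sum_{j<\nu}\gamma_j\varphi_{v_j-v_\nu}(t-\xi_j)$ has at most $2\nu-4$ sign changes.

Let $g_\delta$ equal $\gamma_\nu/(2\delta)$ on $[\xi_\nu-\delta,\xi_\nu+\delta]$, and equal $g$ elsewhere. Replacing a function by a constant on one interval adds at most two sign changes. Hence $S(\varphi_{v_\nu}*g_\delta)\le2\nu-2$. As $\delta\to0$, these convolutions converge pointwise to $f$, so $S(f)\le2\nu-2$.

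\emph{Sign changes in case (ii).} Let $Q_j(t)=-\alpha_jt^2+\beta_jt$. Then
\[
f=\lim_{\delta\to0}\frac1\delta\sum_j\big(e^{Q_j+\delta q_j}-e^{Q_j}\big)
\]
pointwise. For small $\delta$ the sum is a combination of at most $2\nu$ Gaussians. Hence $S(f)\le4\nu-2$.

\emph{From sign changes to zeros.} In case (ii), the $j$-th term of $f$ is a combination of $\varphi_{v_j}(t-\xi_j)$ and its first two derivatives. Thus, in both cases, for $0<\eta<\min_jv_j$ we have $f=\varphi_\eta*\tilde f$, where $\tilde f$ is a function of the same type with variances $v_j-\eta$. The function $\tilde f$ is analytic and not identically zero. Let $s_1,\dots,s_N$ be the points where it changes sign. By the above, $N\le2\nu-2$ in case (i), and $N\le4\nu-2$ in case (ii).

Suppose that $f$ has $N+1$ distinct zeros $t_0,\dots,t_N$. Then
\[
\int_\R E(s)\,e^{-s^2/(2\eta)}\tilde f(s)\,ds=0
\]
for every linear combination $E$ of the functions $e^{t_is/\eta}$, $0\le i\le N$. Choose a nonzero such $E$ that vanishes at $s_1,\dots,s_N$. By Descartes' rule these zeros are simple, and $E$ has no others. So $E\tilde f$ does not change sign and is not identically zero, which contradicts the vanishing of the integral. Hence $f$ has at most $N$ distinct zeros. \qed

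\end{document}
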